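# Least Action in ResNet with Stochastic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Depth (SD) regularizes a residual network by skipping blocks at random. Hayou and Ayed (2021) showed that, to second order and at fixed weights, it penalizes the *information discrepancy* of each layer. We ask what this penalty charges for a target function once the blocks are optimized. For unrestricted nonlinear blocks the charge is exponentially small. For blocks that preserve the distribution of the hidden state, we prove that the minimal quadratic loss is asymptotic to $\mathcal A/\Lambda$. Here $\Lambda=\sum_l p_l/(1-p_l)$ is the sum of the survival odds, and $\mathcal A$ is Brenier's least action of an incompressible fluid in the output space. When a smooth solution of the Euler equations with moderate pressure joins the target to the readout, the discrepancies of every near-optimal network converge to its velocity field, after rescaling. For hard classification the action is infinite, and we obtain the sharp error, of order $\Lambda^{-1/2}$. All results concern the exact loss.

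## 1 Introduction

Stochastic Depth (Huang et al., 2016) trains a ResNet through randomly chosen subnetworks. Like Dropout, it adds a penalty to the loss. Such a penalty is a function of the weights, but many weights compute the same map. To know which maps a regularizer prefers, one has to minimize over the weights.

For Dropout in deep linear networks, this minimization leads to the nuclear norm (Mianjy and Arora, 2019). For SD, Hayou and Ayed (2021) derived a second order penalty at fixed weights. They showed that constant survival probabilities maximize it at initialization, and left the higher order terms open. Their analysis suggests a question that, to our knowledge, has not been asked: *what do the information discrepancies of a nonlinear network look like at the optimum, and what is their total cost?* The answer turns out to come from fluid mechanics. Our contributions are as follows.

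- We write the exact SD penalty as a kinetic energy, and show that a network can only evade it by moving the distribution of its hidden state.
- For networks that preserve this distribution, we prove that the rescaled minimal loss converges to Brenier's least action. This holds in every dimension and for every square-integrable target.
- We identify the discrepancies of near-optimal networks with a solution of the Euler equations.
- We determine the optimal classification error, with its constant.
- We deduce that the uniform mode regularizes most at the global optimum, and that the linear mode is weaker by a factor of order $\log L$.

Proofs are in the Appendix.

## 2 Shift-free networks with Stochastic Depth

Let $y_0\in\mathbb R^N$ be the output of a fixed input layer, and assume that its law $\mu$ has no atoms. The network is

$$y_l=y_{l-1}+\delta_l\Psi_l(y_{l-1}),\quad 1\le l\le L,\qquad y_{out}=h(y_L).$$

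The $\delta_l$ are independent Bernoulli variables, independent of $y_0$, with survival probabilities $p_l\in(0,1)$. The blocks $T_l=\mathrm{id}+\Psi_l$ are Borel maps. Scaling factors such as $1/\sqrt L$ or $1/p_l$ are absorbed in $\Psi_l$. The readout $h$ and the target $f$ are fixed Borel functions in $L^2(\mu;\mathbb R^o)$, whose norm we write $\|\cdot\|$. The loss is

$$\mathcal L=\mathbb E\,|h(y_L)-f(y_0)|^2 .$$

We denote by $\nu$ the law of $f(y_0)$.

**Modes and total odds.** Following Hayou and Ayed, we call $\boldsymbol p=(p_l)$ the *mode* and $\bar L=\sum_l p_l$ the *budget*. The uniform mode is $p_l=\bar L/L$, and the linear mode is $p_l=1-\frac lL(1-p_L)$. Set

$$q_l=1-p_l,\qquad q_*=\min_l q_l,\qquad \Lambda=\sum_{l=1}^L\frac{p_l}{q_l},\qquad t_l=\frac1\Lambda\sum_{k\le l}\frac{p_k}{q_k}.$$

Limits are taken along sequences of modes with $q_*\Lambda\to\infty$, while $\mu,f,h$ stay fixed. For the uniform mode this just means $\bar L\to\infty$. For the linear mode it means $L\to\infty$, since $q_*\Lambda=\sum_{l\le L}1/l-q_L$.

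**Unrestricted blocks evade the penalty.** Some constraint on the blocks is needed for the question to have content.

**Proposition 1 (Evasion).** *If $f$ and $h$ have the same law under $\mu$, the infimum of $\mathcal L$ over all Borel blocks is $\big(\prod_l q_l\big)\|f-h\|^2$.*

In the proof, the first surviving block moves the state to a null set, where later blocks leave it alone. We rule this out by fixing the hidden distribution.

**Assumption 1 (No internal covariate shift).** *Every $y_l$ has law $\mu$. Equivalently, every $T_l$ preserves $\mu$.*

We call such networks *shift-free*. The assumption is the exact form of the goal that motivated Batch Normalization (Ioffe and Szegedy, 2015). It holds when each block ends with a normalization that restores the law $\mu$. It also holds for volume-preserving blocks, such as additive couplings (Dinh et al., 2014), on a torus with the uniform law. Our object of study is

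$$\mathcal R_{\boldsymbol p}=\inf\{\mathcal L:\ T_1,\dots,T_L\text{ preserve }\mu\}.$$

The case of interest is when $h$ also has law $\nu$, since otherwise no shift-free network can fit $f$. In that case a single block that is never dropped fits $f$ arbitrarily well (Appendix A0), so all of $\mathcal R_{\boldsymbol p}$ is due to SD. On the cube, irregular blocks give no advantage.

**Proposition 2 (ReLU blocks suffice).** *Let $\mu$ be uniform on $[0,1]^N$ with $N\ge2$. Then $\mathcal R_{\boldsymbol p}$ is unchanged if each $T_l$ is required to be a volume-preserving homeomorphism of the cube and each $\Psi_l$ a finite ReLU network.*

## 3 The exact penalty is a kinetic energy

Define backwards

$$h_L=h,\qquad h_{l-1}=q_lh_l+p_l\,h_l\circ T_l,\qquad \zeta_l=h_l\circ T_l-h_l .$$

Thus $h_l(y)$ is the expected output from state $y$ at depth $l$, and $h_0$ is the mean prediction of the ensemble. The vector $\zeta_l(y_{l-1})$ is the change in expected output between keeping and dropping layer $l$. It is the exact counterpart of the information discrepancy of Hayou and Ayed, which is linearized and evaluated with all other layers kept.

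Let $t\mapsto X_t\in L^2(\mu;\mathbb R^o)$ be the piecewise affine path with $X_{t_l}=h_l$. Its velocity on $(t_{l-1},t_l)$ is

$$\dot X_t=-q_l\Lambda\,\zeta_l. \tag{1}$$

**Lemma 1 (Exact regularization).** *For any blocks with finite loss,*

$$\mathcal L=\|h_0-f\|^2+\sum_{l=1}^Lp_lq_l\,\mathbb E|\zeta_l(y_{l-1})|^2,\qquad \mathbb E|h_l(y_l)-f(y_0)|^2\le\mathcal L. \tag{2}$$

*Under Assumption 1, with $W_2$ the Wasserstein distance,*

$$\mathcal L=\|X_0-f\|^2+\frac1\Lambda\int_0^1\|\dot X_t\|^2dt,\qquad \sup_t W_2^2(\mathrm{Law}(X_t),\nu)\le\frac{4\mathcal L}{q_*}. \tag{3}$$

Think of each hidden state $y$ as a particle located at $X_t(y)$ in the output space. By (3), the penalty is the kinetic energy of these particles, and a small loss keeps their distribution close to $\nu$ at all times. The particles therefore form a nearly incompressible fluid.

**Bounded shift.** Suppose only that $\mathrm{Law}(y_l)\ge\kappa\mu$ for all $l$ and some $\kappa>0$. Then (1) and (2) give

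$$\mathcal L\ge\|h_0-f\|^2+\frac\kappa\Lambda\|h_0-h\|^2\ge\frac{\kappa}{\kappa+\Lambda}\|f-h\|^2 .$$

So for $f\ne h$, no architecture can beat the rate $1/\Lambda$ without depleting part of the input distribution.

## 4 Regularization effect at the optimum

### 4.1 Stochastic Depth obeys a least action principle

Arnold (1966) showed that ideal fluids follow geodesics among volume-preserving maps. Brenier (1989) relaxed the shortest path problem by letting particles split and cross. We use his definition with $\nu$ as the reference measure.

A *generalized incompressible flow from $f$ to $h$* is a probability measure $\rho$ on $\Omega=C([0,1];\mathbb R^o)$ with two properties. Under $\rho$, each $\omega(t)$ has law $\nu$, and $(\omega(0),\omega(1))$ has the law of $(f(y_0),h(y_0))$. The *least action* is

$$\mathcal A(f,h)=\inf_\rho\int_\Omega\int_0^1|\dot\omega(t)|^2\,dt\,d\rho(\omega)\in[0,\infty].$$

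Paths outside $H^1$ have infinite action, and $\inf\emptyset=\infty$.

**Theorem 1 (Least action).** *For all $f,h\in L^2(\mu;\mathbb R^o)$, as $q_*\Lambda\to\infty$,*

$$\Lambda\,\mathcal R_{\boldsymbol p}\longrightarrow\mathcal A(f,h).$$

*Moreover, consider shift-free networks with $\Lambda\mathcal L\to\mathcal A(f,h)<\infty$. Then $\Lambda\|h_0-f\|^2\to0$, the laws of their paths $X$ are tight, and every limit point is a flow of least action.*

The lower bound follows from Lemma 1 by compactness. The upper bound is the main difficulty. A generalized flow need not have a velocity field, and an error made at one layer could be amplified by the following ones. We store a path of the flow and a circular clock in the hidden state. Blocks advance the clock, and the path is exchanged only when the clock completes a turn. The number of exchanges stays bounded with high probability, and the output error is asymptotically a martingale with the optimal variance.

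The readout can also be trained. If $h$ ranges over a finite-dimensional subspace $\mathcal H$ of $L^2(\mu;\mathbb R^o)$, the limit is $\inf_{h\in\mathcal H}\mathcal A(f,h)$ (Appendix A1.4).

We now describe the individual layers. Let $\nu$ be uniform on a convex body $D\subset\mathbb R^o$. Consider a smooth solution on $[0,1]\times D$ of the Euler equations

$$\partial_tu+(u\cdot\nabla)u=-\nabla P,\qquad \operatorname{div}u=0,$$

whose flow $F_t$, with $F_0=\mathrm{id}$, maps $D$ onto itself.

**Theorem 2 (Discrepancies converge to the Euler velocity).** *Assume that $h=F_1\circ f$ and that $\nabla^2P\preceq\lambda I$ for some $\lambda\in[0,\pi^2)$. Then $\mathcal A(f,h)=\int_0^1\!\int|u|^2d\nu\,dt$. If $q_*\Lambda\to\infty$, every sequence of shift-free networks with $\Lambda\mathcal L\to\mathcal A(f,h)$ satisfies*

$$\max_l\|h_l-F_{t_l}\circ f\|\to0,$$

$$\sum_{l=1}^L(t_l-t_{l-1})\,\mathbb E\,\big|q_l\Lambda\,\zeta_l(y_{l-1})+u(t_{l-1},f(y_0))\big|^2\to0 .$$

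The condition on the pressure is Brenier's criterion for an Euler flow to be minimizing. For the uniform mode, the conclusion reads

$$\zeta_l(y_{l-1})\approx-\frac1{\bar L}\,u\Big(\frac lL,f(y_0)\Big).$$

So, however large the hidden dimension, the sensitivity of a near-optimal network to a layer depends on the input only through its label. As a function of depth and label, it is asymptotically a multiple of the velocity of an ideal fluid. No regularity of the blocks is assumed.

### 4.2 Hard classification

Suppose that $f$ and $h$ take values in the $o$ coordinate vectors, which represent classes. A continuous path in this set is constant, so $\mathcal A(f,h)=\infty$ unless $f=h$. The loss is twice the probability of error, so the optimal error is $\mathcal E_{\boldsymbol p}=\mathcal R_{\boldsymbol p}/2$. It still vanishes, at a slower rate.

**Theorem 3 (Optimal classification error).** *Assume that $f$ and $h$ have the same class frequencies. As $q_*^2\Lambda\to\infty$,*

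$$\sqrt\Lambda\;\mathcal E_{\boldsymbol p}\longrightarrow\sqrt{2/\pi}\;\mu(f\ne h).$$

For the uniform mode, $q_*^2\Lambda$ is the variance of the random depth. The blocks can thus repair all but a fraction $\sqrt{2/(\pi\Lambda)}$ of the mistakes of the bare readout, whatever the number and shape of the classes.

## 5 The mode at a fixed budget

In Theorems 1 and 3 the mode enters only through $\Lambda$. In particular, the order of the survival probabilities is asymptotically irrelevant. By strict convexity of $p/(1-p)$,

$$\frac1\Lambda\le\frac1{\bar L}-\frac1L,$$

with equality only for the uniform mode. For the linear mode, $\Lambda=\frac L{q_L}\sum_{l\le L}\frac1l-L$. Since $\bar L\ge q_*\Lambda$, Theorem 1 gives the following.

**Corollary 1 (Maximal regularization at the optimum).** *Let $0<\mathcal A=\mathcal A(f,h)<\infty$. Then*

$$\mathcal R_{\rm uniform}\sim\Big(\frac1{\bar L}-\frac1L\Big)\mathcal A,\qquad \mathcal R_{\rm linear}\sim\frac{1-p_L}{L\log L}\,\mathcal A .$$

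*Every sequence of modes with $q_*\Lambda\to\infty$ satisfies $\limsup\mathcal R_{\boldsymbol p}/\mathcal R_{\rm uniform}\le1$, where the uniform mode has the same depth and budget.*

Hayou and Ayed proved maximality of the uniform mode for the second order penalty of their model, at initialization and infinite width. Corollary 1 gives its counterpart for the exact loss of shift-free networks after optimization. Their observation that $p_l=1/2$ is the overall maximizer does not carry over. Rarely used blocks must take larger steps, and the leading cost keeps growing as $p$ decreases.

## 6 Examples

**Rotated labels.** Let $\nu$ be uniform on the unit disc, and let $h$ be $f$ rotated by an angle $|\theta|<\pi$. Theorem 2 applies with $u(z)=\theta z^\perp$ and $P(z)=\theta^2|z|^2/2$. Hence $\mathcal A=\theta^2/2$, and the discrepancies form a rigid vortex.

**Gaussian labels.** Let $f$ and $h$ each have law $\mathcal N(0,I_o)$, with arbitrary dependence, and let $\xi$ be an independent standard Gaussian vector. Follow $f\cos\pi t+\xi\sin\pi t$ up to time $1/2$, then $-h\cos\pi t+\xi\sin\pi t$. This flow is incompressible, so

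$$\mathcal A(f,h)\le\pi^2o .$$

Equality holds for $f=-h$, because any flow then joins antipodal points on a sphere of radius $\sqrt o$ in $L^2$. Thus no target, however oscillatory, costs more than a sign change. In the large depth limit, SD by itself does not penalize roughness in the input.

## 7 Related work

The closest work is Hayou and Ayed (2021), whose second order analysis parallels that of Wei et al. (2020) for Dropout. Function space costs are known for Dropout (Mianjy and Arora, 2019) and for weight decay in ResNets (Boix-Adsera, 2025). Lu et al. (2017) and Sun et al. (2018) relate noisy ResNets to stochastic control, and our recursion for $h_l$ is a discrete form of the backward Kolmogorov equation used by Sun et al. Maass and Chizat (2026) prove that, in the feature learning regime and over a fixed training horizon, the penalization effect of SD disappears at large depth. We compute the size of the penalty at the optimum.

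Karkar et al. (2020) and Gai and Zhang (2021) connect ResNets with the kinetic energy of optimal transport, which measures the motion of the hidden distribution. Here that distribution does not move. The fluid lives in the output space, and its energy comes from the masks.

The compactness argument in Theorem 1 is classical, and appears for nearly incompressible chains in Mérigot and Mirebeau (2015). Theorem 2 is a stability version of an argument of Brenier (1989). Proposition 1 is analogous to the vanishing of the $L^2$ geodesic distance on compressible diffeomorphisms (Michor and Mumford, 2005).

In thermodynamics, Czartowski et al. (2023) swap two levels by pairwise averagings, with error asymptotic to $(\pi n)^{-1/2}$ for a memory of size $n$. Their averagings can be arranged in $2n-1$ parallel rounds, which corresponds to the upper bound of Theorem 3 for two classes and $p_l=1/2$. Our matching lower bound uses a two-point inequality in the spirit of Bobkov (1997).

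## 8 Limitations and extensions

Assumption 1 is stronger than the moment normalization used in practice, and our upper bounds allow blocks of arbitrary size. For the single-matrix blocks $W\phi(y)$ of Hayou and Ayed, we only obtain identity (2) and the lower bound under bounded shift. Our results describe global optima of the population loss. They do not address gradient descent or generalization from a finite sample. Two natural next steps are the sharp constant under $\mathrm{Law}(y_l)\ge\kappa\mu$ with $\kappa<1$, and rates that account for the size of the blocks.

# Appendix

## A0 Two tools for constructing networks

### A0.1 Randomized blocks

The next lemma lets us choose the hidden space freely and use random blocks.

**Lemma A1.** *Let $(E,m)$ be a standard Borel probability space, and let $(f',h')$ have the same joint law under $m$ as $(f,h)$ under $\mu$. Let $K_1,\dots,K_L$ be Markov kernels that preserve $m$. Start from $e_0\sim m$, and obtain $e_l$ from $e_{l-1}$ by applying $K_l$ if $\delta_l=1$ and doing nothing otherwise. Then, for every $\eta>0$, some shift-free network with invertible blocks (modulo null sets) satisfies*

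$$\mathcal L\le\mathbb E|h'(e_L)-f'(e_0)|^2+\eta .$$

*Proof.* Compose $f,h,f',h'$ with a common finite-valued Borel map $\chi$. Since the measures are preserved, the square root of every loss changes by at most $\|\chi\circ f-f\|+\|\chi\circ h-h\|$. This can be made arbitrarily small, so we may assume that the four functions are finite-valued.

View the $K_l$ as contractions of $L^2(m)$. The loss of the chain is

$$\|f'\|^2+\|h'\|^2-2\big\langle f',(q_1+p_1K_1)\cdots(q_L+p_LK_L)h'\big\rangle. \tag{A1}$$

Take increasing finite partitions that generate the σ-field and make $f',h'$ measurable, and let $\Pi_n$ be the conditional expectations. Then $\Pi_nK_l\Pi_n\to K_l$ strongly, and $\Pi_nK_l\Pi_n$ is a measure-preserving Markov kernel on the cells. By (A1), we may assume that $E$ is finite, with masses $m_i>0$.

As $\mu$ is atomless, we can partition $\mathbb R^N$, up to a null set, into sets $A_i$ of mass $m_i$ on which $(f,h)=(f'(i),h'(i))$. All atomless standard probability spaces are isomorphic, so we identify $A_i$ with $\{i\}\times[0,1]^L$, with coordinates $(i,u_1,\dots,u_L)$.

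Let $T_l$ act only on $(i,u_l)$, as follows. Cut $\{i\}\times[0,1]$ into intervals $I_{ij}$ of lengths $K_l(i,j)$. Cut $\{j\}\times[0,1]$ into intervals $I'_{ij}$ of lengths $m_iK_l(i,j)/m_j$. Map $I_{ij}$ affinely onto $I'_{ij}$. This map is invertible and preserves $\mu$. Since $u_l$ is not used before layer $l$, the index $i$ follows the given chain. ∎

The proof also allows $p_l=1$. If $h$ has law $\nu$, apply it to the kernel that sends $y$ to $y'\sim\mu$ conditioned on $h(y')=f(y)$. This shows that one block that is never dropped achieves arbitrarily small loss.

### A0.2 The clock martingale

Let $a_l=1/(q_l\Lambda)$ and $\varepsilon=\max_la_l=1/(q_*\Lambda)$. Write

$$\sum_{k\le l}a_k\delta_k=t_l+M_l,\qquad M_l=\sum_{k\le l}a_k(\delta_k-p_k),\qquad M^*=\max_l|M_l| .$$

The increments of $M$ are independent, centered and bounded by $\varepsilon$, with variances $(t_l-t_{l-1})/\Lambda$. Hence $\mathbb EM_L^2=1/\Lambda$ and $\mathbb EM_L^4\le3/\Lambda^2+\varepsilon^2/\Lambda$. By Doob's inequality, as $q_*\Lambda\to\infty$,

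$$\mathbb E(M^*)^2\le4/\Lambda,\qquad\mathbb E(M^*)^4=o(1/\Lambda). \tag{A2}$$

Note also that $t_l-t_{l-1}\le\varepsilon$.

## A1 Proofs

### A1.1 Proof of Proposition 1

The event that all blocks are dropped gives the lower bound. For the upper bound, choose a countable set $S$ such that $h(S)$ is dense in $h(\mathbb R^N)$. Then $\mu(S)=0$, and $f(y)$ lies in the closure of $h(S)$ for almost every $y$. Let $T$ fix each point of $S$ and send almost every other $y$ to the first $s\in S$ with $|h(s)-f(y)|<\eta$. Taking $T_l=T$ for all $l$ gives $\mathcal L\le(\prod_lq_l)\|f-h\|^2+\eta^2$. ∎

### A1.2 Proof of Proposition 2

By Lemma A1, invertible blocks suffice. By (A1), the loss is continuous in the operators $g\mapsto g\circ T_l$ for the strong topology. Convergence in measure of volume-preserving maps implies convergence in this topology, and composition is continuous for it.

Permutations of dyadic cubes are dense among invertible volume-preserving maps (Halmos, 1956, weak approximation theorem). The way each cube is mapped onto its image affects the map by at most the diameter of a cube, which subdivision makes arbitrarily small. Every permutation is a product of exchanges of adjacent cubes. So it is enough to approximate one such exchange.

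After an affine change of variables, the two cubes are the halves $\{x_1\le0\}$ and $\{x_1\ge0\}$ of $[-1,1]^N$. Let $r=\max(|x_1|,|x_2|)$. Move $(x_1,x_2)$ counterclockwise along the square of radius $r$ by the arc length

$$\min\big(4r,\ (1-\|x\|_\infty)/\eta\big),$$

and leave the other coordinates fixed. The displacement is constant along each square, and $dx_1dx_2=dr\,ds$ with $s$ the arc length, so volume is preserved. The map is a piecewise affine homeomorphism and fixes the boundary, so it extends by the identity. On $\{\|x\|_\infty\le1-4\eta\}$ it equals $(-x_1,-x_2,x_3,\dots,x_N)$, which exchanges the two halves. Let $\eta\to0$.

Finally, every continuous map with finitely many affine pieces is a ReLU network (Arora et al., 2018). ∎

### A1.3 Proof of Lemma 1

By the definitions,

$$h_l(y_l)-h_{l-1}(y_{l-1})=(\delta_l-p_l)\,\zeta_l(y_{l-1}).$$

So $h_l(y_l)-f(y_0)$ is a martingale, and orthogonality of its increments gives (2). Under Assumption 1 we have $\mathbb E|\zeta_l(y_{l-1})|^2=\|\zeta_l\|^2$. By (1), $\int_0^1\|\dot X_t\|^2dt=\Lambda\sum_lp_lq_l\|\zeta_l\|^2$, which proves the identity in (3).

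Next, $X_{t_l}$ has the law of $h_l(y_l)$, which by (2) is within $W_2$-distance $\sqrt{\mathcal L}$ of $\nu$. For $t\in[t_{l-1},t_l]$, the Cauchy–Schwarz inequality gives $\|X_t-X_{t_l}\|^2\le\varepsilon\Lambda\mathcal L=\mathcal L/q_*$. The triangle inequality concludes. ∎

### A1.4 Proof of Theorem 1

**Lower bound.** Consider shift-free networks for which $\Lambda\mathcal L$ converges to a finite limit. By (3), their paths have bounded mean action, and $X_1=h$. Markov's inequality and the Arzelà–Ascoli theorem show that the laws of the paths are tight on $\Omega$.

Let $\rho$ be a limit point. Since $\|X_0-f\|\to0$, its endpoints have the law of $(f,h)$. Since $\mathcal L/q_*=\varepsilon\Lambda\mathcal L\to0$, all its marginals equal $\nu$. The action is lower semicontinuous on $\Omega$. Hence, along the subsequence,

$$\mathcal A(f,h)\le\int\!\!\int_0^1|\dot\omega|^2dt\,d\rho\le\liminf\big(\Lambda\mathcal L-\Lambda\|h_0-f\|^2\big).$$

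This proves $\liminf\Lambda\mathcal R_{\boldsymbol p}\ge\mathcal A(f,h)$ and the second part of the theorem. If $h$ varies in a finite-dimensional space, then $\|h\|\le\|f\|+\sqrt{\mathcal L}$, and the same argument applies along a subsequence where $h$ converges.

**Upper bound.** Let $\rho$ be a flow from $f$ to $h$ with finite action $A$. Fix an integer $k\ge7$ and set $\tau=1/k$. We may assume $\varepsilon<\tau$.

*Step 1: time change.* The evaluations $\omega\mapsto\omega(t)$ form a continuous curve of length at most $\sqrt A$ in $H=L^2(\rho;\mathbb R^o)$. Parametrize it proportionally to arc length on $[3\tau,1-3\tau]$. This gives a nondecreasing map $\vartheta:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,3\tau]$ and to $1$ on $[1-3\tau,\infty)$, such that

$$Z_s(\omega)=\omega(\vartheta(s))$$

is Lipschitz from $\mathbb R$ to $H$, with constant $v=\sqrt A/(1-6\tau)$. Each $Z_s$ has law $\nu$.

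A Lipschitz curve in a Hilbert space is differentiable almost everywhere. We fix a jointly measurable version of $\dot Z$, with $\|\dot Z_s\|_H\le v$. The quantity

$$r(s,\eta)=\sup_{0<|w|\le\eta}\frac{\|Z_{s+w}-Z_s-w\dot Z_s\|_H}{|w|}$$

is at most $2v$, and tends to $0$ as $\eta\to0$ for almost every $s$.

*Step 2: the blocks.* Let $Q_s$ be the kernel that sends $\omega$ to a path $\omega'\sim\rho$ conditioned on

$$Z_{s+\tau}(\omega')=Z_s(\omega). \tag{A3}$$

It preserves $\rho$, because $Z_s$ and $Z_{s+\tau}$ have the same law. Disintegrating $ds\otimes\rho$ along $(s,\omega)\mapsto(s,Z_{s+\tau}(\omega))$ defines $Q_s$ measurably for almost every $s$. For the remaining $s$, let $Q_s$ be the identity.

We apply Lemma A1 with $E=[0,\tau)\times\Omega$, $m=\mathrm{Unif}\otimes\rho$, $f'=\omega(0)$ and $h'=\omega(1)$. The kernel $K_l$ acts on $(c,\omega)$ as follows.

- If $c+a_l<\tau$, move to $(c+a_l,\omega)$.
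- Otherwise the clock *wraps*: set $c'=c+a_l-\tau$, draw $\omega'\sim Q_{t_l-c'}(\omega,\cdot)$, and move to $(c',\omega')$.

The clock is rotated, and given the clock the path is updated by a $\rho$-preserving kernel. So $K_l$ preserves $m$.

*Step 3: the error telescopes.* Let $(c_0,\omega_0)$ be the initial state, and let $s_j=j\tau-c_0$, which is uniform on $((j-1)\tau,j\tau]$. The $j$-th wrap occurs at the first layer $l_j$ with $t_{l_j}+M_{l_j}\ge s_j$. Put $l_j=L$ if there is no such layer, and let $\omega_j$ be the path held after layer $l_j$.

At the $j$-th wrap, $c'=t_{l_j}+M_{l_j}-s_j$. The kernel used is therefore $Q_{\hat s_j}$, where

$$\hat s_j=s_j-M_{l_j}.$$

As $M$ takes finitely many values, $\hat s_j$ has an absolutely continuous law, so (A3) holds almost surely at each wrap. The $l_j$ and $\hat s_j$ are functions of $(c_0,\boldsymbol\delta)$. Consequently,

$$\text{given }(c_0,\boldsymbol\delta),\text{ the path held after any layer has law }\rho. \tag{A4}$$

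Work on the event $\{M^*\le\tau\}$. There are at least $k-1$ wraps, because $1+M_L\ge1-\tau\ge s_{k-1}$. Since $\hat s_1\le2\tau$, the target is $\omega_0(0)=Z_{\hat s_1}(\omega_0)$. For $j\ge k-1$ we have $\hat s_j\ge1-3\tau$, so by (A3) these wraps do not change $\omega(1)$. The output is thus $Z_{\hat s_{k-1}}(\omega_{k-2})$.

By (A3), $Z_{\hat s_j}(\omega_{j-1})=Z_{s_{j+1}-M_{l_j}}(\omega_j)$. So, on this event, the output minus the target equals

$$S=\sum_{j=1}^{k-2}\Big[Z_{s_{j+1}-M_{l_{j+1}}}(\omega_j)-Z_{s_{j+1}-M_{l_j}}(\omega_j)\Big].$$

We use this formula to define $S$ everywhere. By (A4) and (A2), the event $\{M^*>\tau\}$ contributes at most $4\|f\|^2\tau^{-4}\mathbb E(M^*)^4=o(1/\Lambda)$ to the loss. Hence

$$\mathcal R_{\boldsymbol p}\le\mathbb E|S|^2+o(1/\Lambda).$$

*Step 4: the main term.* Define

$$S_0=-\sum_{j=1}^{k-2}\dot Z_{s_{j+1}}(\omega_j)\,(M_{l_{j+1}}-M_{l_j})=\sum_{l=1}^LV_l\,(M_l-M_{l-1}).$$

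Here $V_l=-\dot Z_{s_{j+1}}(\omega_j)$ if $l_j<l\le l_{j+1}$ for some $1\le j\le k-2$, and $V_l=0$ otherwise. The vector $V_l$ is determined before layer $l$, and $\mathbb E|V_l|^2\le v^2$ by (A4). Orthogonality of martingale increments gives

$$\mathbb E|S_0|^2\le v^2/\Lambda .$$

*Step 5: the remainder.* By (A4) and Minkowski's inequality, the $L^2$ norm of $S-S_0$ given $(c_0,\boldsymbol\delta)$ is at most $2M^*\sum_{j=1}^{k-2}r(s_{j+1},M^*)$. The variables $c_0$ and $M^*$ are independent. Splitting according to whether $M^*\le\eta$,

$$\mathbb E|S-S_0|^2\le4\,\mathbb E(M^*)^2\;\mathbb E\Big(\sum_{j=1}^{k-2}r(s_{j+1},\eta)\Big)^2+\frac{16k^2v^2}{\eta^2}\,\mathbb E(M^*)^4 .$$

Multiply by $\Lambda$ and take the upper limit using (A2). Then let $\eta\to0$, using dominated convergence. This gives $\Lambda\,\mathbb E|S-S_0|^2\to0$.

Therefore $\limsup\Lambda\mathcal R_{\boldsymbol p}\le A/(1-6/k)^2$. Let $k\to\infty$ and minimize over $\rho$. ∎

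### A1.5 Proof of Theorem 2

The path $Y_t=F_t\circ f$ defines an incompressible flow from $f$ to $h$. Its action is $A=\int_0^1\!\int|u|^2d\nu\,dt$, and $\ddot Y_t=-\nabla P(t,Y_t)$. So $\mathcal A(f,h)\le A$.

Take any shift-free networks with $\Lambda\mathcal L\to\mathcal A(f,h)$. They exist by Theorem 1. Their paths $X$ stay in $D$, because $D$ is convex. Let $U=X-Y$, so that $U_1=0$ and $\|U_0\|\to0$. Integration by parts gives

$$\int_0^1\|\dot X\|^2=A+\int_0^1\|\dot U\|^2+2\int_0^1\langle\nabla P(t,Y_t),U_t\rangle\,dt-2\langle\dot Y_0,U_0\rangle .$$

The bound on the Hessian gives, pointwise,

$$2\nabla P(t,Y_t)\cdot U_t\ge2\big(P(t,X_t)-P(t,Y_t)\big)-\lambda|U_t|^2 .$$

Since $Y_t$ has law $\nu$ and $P$ is Lipschitz, (3) shows that $\int(P(t,X_t)-P(t,Y_t))\,d\mu\to0$ uniformly in $t$. Poincaré's inequality, applied to $U_t-(1-t)U_0$, gives $\int_0^1\|U\|^2\le\pi^{-2}\int_0^1\|\dot U\|^2+o(1)$. Altogether,

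$$\Lambda\mathcal L\ge A+\Big(1-\frac\lambda{\pi^2}\Big)\int_0^1\|\dot U\|^2-o(1).$$

Hence $\mathcal A(f,h)=A$ and $\int_0^1\|\dot U\|^2\to0$. It follows that $\sup_t\|U_t\|\to0$, which is the first limit.

For $t\in(t_{l-1},t_l)$, the velocity $\dot Y_t=u(t,Y_t)$ is then within $o(1)$ of $u(t_{l-1},h_{l-1})$ in $L^2(\mu)$, uniformly in $l$. With (1), this yields

$$\sum_l(t_l-t_{l-1})\,\|q_l\Lambda\zeta_l+u(t_{l-1},h_{l-1})\|^2\to0 .$$

Evaluate the $l$-th function at $y_{l-1}$, which has law $\mu$. By (2) and the Lipschitz continuity of $u$, we may replace $h_{l-1}(y_{l-1})$ by $f(y_0)$. ∎

### A1.6 Proof of Theorem 3

**Upper bound.** Give the edge $i\to j$ between distinct classes the weight $\mu(h=i,f=j)$. The class frequencies agree, so each class has equal incoming and outgoing weight. The weights are therefore a sum of weighted directed cycles.

To a cycle $i_0\to\dots\to i_{n-1}\to i_0$ of weight $w$, associate the circle $\mathbb R/n\mathbb Z$ with $w$ times Lebesgue measure. On it, set $h'(s)=i_{\lfloor s\rfloor}$ and $f'(s)=h'(s+1)$. For each class $i$, add a point of mass $\mu(f=h=i)$, on which $f'=h'=i$. Then $(f',h')$ has the law of $(f,h)$, and the circles have total mass $\mu(f\ne h)$.

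Let layer $l$ rotate every circle by $a_l$ and fix the added points. The total rotation is $1+M_L$, so at most a fraction $|M_L|$ of each circle is misclassified. Lemma A1 gives

$$\mathcal E_{\boldsymbol p}\le\mu(f\ne h)\,\mathbb E|M_L| .$$

The variable $\sqrt\Lambda M_L$ has variance $1$, and its increments are bounded by $1/(q_*\sqrt\Lambda)\to0$. By Lindeberg's theorem and uniform integrability, $\sqrt\Lambda\,\mathbb E|M_L|\to\sqrt{2/\pi}$.

**Lower bound.** The loss is the sum of the losses of the $o$ coordinates, and $\sum_i\mu(f^i\ne h^i)=2\mu(f\ne h)$. It therefore suffices to prove, for $f,h$ with values in $\{0,1\}$ and any shift-free networks, that

$$\liminf\sqrt\Lambda\,\mathcal L\ge\sqrt{2/\pi}\,\mu(f\ne h).$$

In this case $h_l\in[0,1]$. Conditioning on $(y_0,y_l)$ gives, for every $l$,

$$\mathcal L=\mathbb E|h_l(y_l)-f(y_0)|\ge\int\min(h_l,1-h_l)\,d\mu . \tag{A5}$$

*Step 1: a potential.* Let $\Phi$ and $\varphi$ be the standard Gaussian distribution function and density. For $s\in(0,1)$, set $\beta=\sqrt{s/(1-s)}$ and

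$$I(s,x)=\int_0^x\big(1-2\Phi(\beta\,\Phi^{-1}(w))\big)\,dw,\qquad x\in[0,1].$$

The integrand is decreasing, odd about $1/2$ and bounded by $1$. So $0\le I(s,x)\le\min(x,1-x)$. With $z=\Phi^{-1}(x)$, differentiation gives

$$I_{xx}=-\frac{2\beta\varphi(\beta z)}{\varphi(z)},\qquad I_s=\frac{\varphi(\beta z)\varphi(z)}{\beta(1-s)},\qquad\sqrt{2I_s|I_{xx}|}=\frac{2\varphi(\beta z)}{\sqrt{1-s}} .$$

Since $\int\varphi(\beta z)\varphi(z)\,dz=\sqrt{(1-s)/(2\pi)}$, the last expression has integral $\sqrt{2/\pi}$ over $x\in(0,1)$, for every $s$.

Fix $0<c<\sqrt{2/\pi}$, and choose $\eta>0$ with $\sqrt{1-2\eta}\,\sqrt{2/\pi}>c$. Define

$$J(t,x)=I\big(1-\eta-(1-2\eta)t,\;x\big).$$

This function is continuous on $[0,1]^2$. On $[0,1]\times(0,1)$ it is smooth, with $J_t<0$ and $J_{xx}<0$. The function $\sqrt{2J_tJ_{xx}}$ is bounded, and its integral in $x$ is a constant larger than $c$.

Multiply it by a smooth cutoff in $x$ and normalize for each $t$. We obtain a number $\theta<1$, a compact interval $B\subset(0,1)$ and a smooth function $g\ge0$ supported in $[0,1]\times B$, such that

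$$g\le\theta\sqrt{2J_tJ_{xx}},\qquad\int_0^1g(t,x)\,dx=c .$$

Let $G(t,x)=\int_0^xg(t,w)\,dw$.

*Step 2: a two-point inequality.* We claim that the following holds once $q_*^2\Lambda$ is large enough. For all $l$ and all $a,b\in[0,1]$, writing $p=p_l$, $q=q_l$, $t=t_{l-1}$ and $m=qa+pb$,

$$\big[J(t,m)-qJ(t,a)-pJ(t,b)\big]+\big[J(t,a)-J(t_l,a)\big]\ge\frac{|G(t,m)-G(t,a)|}{\sqrt\Lambda}. \tag{A6}$$

Both brackets are nonnegative. The right side equals $\Lambda^{-1/2}p\,|a-b|\,g(t,x)$ for some $x$ between $a$ and $m$, so we may assume $x\in B$.

By uniform continuity, there is $d>0$ such that $|J_t|$ and $|J_{xx}|$ stay above $\theta$ times their value at a point of $[0,1]\times B$ when each argument moves by at most $d$. We take $d$ smaller than the distance from $B$ to $\{0,1\}$, and may assume $\varepsilon\le d$.

Suppose first that $|a-b|\le d$. Then the left side of (A6) is at least

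$$\theta\Big(\frac{pq}2(a-b)^2|J_{xx}(t,x)|+\frac p{q\Lambda}|J_t(t,x)|\Big)\ge\frac{p\,|a-b|}{\sqrt\Lambda}\;\theta\sqrt{2J_tJ_{xx}}\,(t,x),$$

by the inequality of arithmetic and geometric means. This proves (A6) in this case.

Suppose now that $|a-b|>d$. By strict concavity and compactness, the first bracket evaluated at $p=1/2$ is at least some $\gamma>0$ that does not depend on $t,a,b$. The bracket is concave in $p$ and vanishes at $p=0$ and $p=1$, so it is at least $2\gamma\min(p,q)\ge2\gamma pq_*$. The right side is at most $p\|g\|_\infty/\sqrt\Lambda$. So (A6) holds as soon as $2\gamma q_*\sqrt\Lambda\ge\|g\|_\infty$.

*Step 3: summation.* Take $a=h_l$ and $b=h_l\circ T_l$ in (A6), so that $m=h_{l-1}$, and integrate against $\mu$. Since $a$ and $b$ have the same law, the left side becomes $\int\big(J(t_{l-1},h_{l-1})-J(t_l,h_l)\big)d\mu$. The sum over $l$ telescopes to $\int J(0,h_0)\,d\mu$, which is at most $\mathcal L$ by (A5). With the triangle inequality on the right side,

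$$\sqrt\Lambda\,\mathcal L\ge\int|G(0,h_0)-G(1,h)|\,d\mu-\sum_{l=1}^L\int|G(t_l,h_l)-G(t_{l-1},h_l)|\,d\mu .$$

We have $G(1,h)=ch$ and $|G(0,h_0)-cf|\le\|g\|_\infty|h_0-f|$. So the first integral is at least $c\,\mu(f\ne h)-\|g\|_\infty\mathcal L$.

The smooth function $G_t$ vanishes at $x=0$ and $x=1$, so $|G_t(t,x)|\le C\min(x,1-x)$ for a constant $C$ depending only on $g$. By (A5), the sum is at most $C\mathcal L$. Thus

$$\big(\sqrt\Lambda+C+\|g\|_\infty\big)\,\mathcal L\ge c\,\mu(f\ne h).$$

Letting $\Lambda\to\infty$ and then $c\to\sqrt{2/\pi}$ completes the proof. ∎
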